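# Sharp Minimal Times for Growing a Long Axon with Input Delay, Nonnegative Concentration and Bounded Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** An axon elongates by assembling tubulin that is supplied at the soma and transported to the tip. The process is modeled by a diffusion-reaction-advection Partial Differential Equation (PDE) whose moving boundary obeys nonlinear Ordinary Differential Equations (ODE). An input delay $D_e$ in this model can be compensated by feedback. This work asks how much further delay the axon itself imposes. The axon starts at rest with a fixed length, the concentration must stay nonnegative, and the overshoot beyond the target length $l_s$ must stay below a fixed tolerance. The input amplitude is unrestricted. Let $v=\sqrt{a^2+4Dg}$, where $a$, $D$ and $g>0$ are the advection, diffusion and degradation constants. Under one inequality on the size of the growth cone, we prove that, as $l_s\to\infty$, the minimal settling time of the length is $D_e+(1+o(1))\,l_s/v$. The minimal time to reach the equilibrium exactly is $D_e+(2+o(1))\,l_s/v$. Both results hold for the full nonlinear model, and one feedforward law approaches both limits.

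## 1. Introduction

A regenerating axon has to cover the distance to its target before the neuron can function again. The material for this growth is tubulin. It is produced in the soma, carried along the axon by motor proteins and diffusion, partly degraded on the way, and polymerized in the growth cone. A therapy that acts at the soma therefore reaches the tip only after some time.

McLean and Graham (2004) described this process by a parabolic PDE on a growing interval. Diehl et al. (2014) added a mass balance for the growth cone and classified the steady states. Demir et al. (2021) introduced boundary control for that model, following backstepping designs for the Stefan problem (Koga et al., 2019). Demir et al. (2022a) compensated an input delay, and output-feedback and event-triggered designs are also available (Demir et al., 2022b, 2023, 2024). These stability results are local and asymptotic. They do not determine how long growth over a large distance must take.

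Nonnegativity constraints are known to force a positive control time for parabolic equations on fixed domains (Lohéac et al., 2017; Pighin and Zuazua, 2018). Local exact controllability of the one-phase Stefan problem is due to Bárcena-Petisco et al. (2022).

The closest earlier result concerns the problem of Coron and Guerrero (2005). Koike and Laheurte (2026) proved that, for $u_t+Mu_x=\varepsilon u_{xx}$ on $(0,L)$ with $M>0$, the threshold time for a bounded null-control cost as $\varepsilon\to0$ is $2L/M$. Our factor two has the same linear origin as theirs. Their theorem concerns a linear equation, a fixed interval and a bound on the control. Here the control has no prescribed bound, and the boundary crosses almost the whole final interval. The boundary also acts as a nonlinear source, which a controller could try to exploit.

This paper proves that, for a long axon with nonnegative concentration, bounded overshoot and a growth cone satisfying Assumption 1, the minimal times are

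$$
D_e+(1+o(1))\frac{l_s}{v}\ \ \text{to settle},\qquad D_e+(2+o(1))\frac{l_s}{v}\ \ \text{to reach rest}.
$$

The polymerization rates do not enter the leading terms. For the nominal constants of Diehl et al. (2014), $v\approx0.95$ mm/day.

Several tools are borrowed. Our transformation is a global relation in the sense of Fokas (2008). Complex-analytic multipliers were used for the linear problem by Glass (2010), and Blaschke products by Koike and Laheurte (2026). Treating the nonlinearity as a source that vanishes rapidly at the final time follows Liu et al. (2013).

Section 2 gives the model and defines the two minimal times. Section 3 constructs the control law, Section 4 states and proves the theorem, and Section 5 concludes.

## 2. Modeling and Problem Statement

### 2.1 Axon Growth Model

Let $c(x,t)$ be the tubulin concentration, $l(t)$ the axon length, and $c_c(t)=c(l(t),t)$ the concentration in the cone. The model of Demir et al. (2022a) is

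$$
\begin{aligned}
c_t&=Dc_{xx}-ac_x-gc,\qquad 0<x<l(t),\\
c_x(0,t)&=-q_s(t-D_e),\\
l_c\dot c_c&=(a-gl_c)c_c-Dc_x(l,t)-(r_gc_c+\tilde r_gl_c)(c_c-c_\infty),\\
\dot l&=r_g(c_c-c_\infty).
\end{aligned}\tag{1}
$$

Here $a,D_e\ge0$ and the other constants are positive. Solutions are classical, with $c$ and $c_x$ continuous up to the boundary.

**Assumption 1.** $gl_c^2<D+al_c$.

For the nominal constants, $gl_c^2/D<10^{-6}$.

### 2.2 Problem Statement

Fix an initial length $l_0>0$ and a tolerance $d>0$. For $t\le0$, the state and the input equal the steady state of length $l_0$. A trajectory of (1), defined for all time, is *admissible* for the target $l_s$ if

$$
c(x,t)\ge0,\qquad 0<l(t)\le l_s+d .\tag{2}
$$

No bound is placed on $q_s$ or on $\dot l$. Let $c_{\rm eq}$ be the steady profile of length $l_s$. Taking infima over admissible trajectories, define

$$
\begin{aligned}
T_{\rm set}&=\inf\{T:\ |l(t)-l_s|\le d\ \text{ for all }t\ge T\},\\
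T_{\rm rest}&=\inf\{T:\ l(t)=l_s,\ c(\cdot,t)=c_{\rm eq}\ \text{ for all }t\ge T\}.
\end{aligned}
$$

### 2.3 Steady-State Solution

The axon remains at rest until $t=D_e$, so we restart the clock there. We measure length in units of $2D/v$, time in units of $4D/v^2$, and concentration in units of $c_\infty$. Keeping the same letters, we obtain

$$
\begin{aligned}
c_t&=\mathcal Lc:=c_{xx}-ac_x-gc,\\
l_c\dot c_c&=(a-gl_c)c_c-c_x(l,t)-(c_c+\rho)\dot l,\\
\dot l&=r(c_c-1),
\end{aligned}\tag{3}
$$

where $r,\rho>0$, $a=2\alpha$, $g=1-\alpha^2$ and $0\le\alpha<1$. Nonnegativity implies $\dot l\ge-r$.

Write $\ell$ for the scaled target length, so that $l_s/v$ becomes $\ell/2$. Let $y=\ell-x$ be the distance to the target, and put $\mu=1-\alpha$. Assumption 1 becomes $\mu l_c<1$. The steady state, extended to all real $x$, is

$$
c_{\rm eq}=K_-e^{\mu y}+K_+e^{-(1+\alpha)y},\qquad
K_-=\tfrac{\mu}{2}\big(1+(1+\alpha)l_c\big),\quad K_+=\tfrac{1+\alpha}{2}(1-\mu l_c).
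$$

Both coefficients are positive, and so are the corresponding coefficients of $c_{\rm eq}+l_cc_{\rm eq}'$.

All statements below are for sufficiently large $\ell$. Constants $C$ may depend on the data and on fixed small parameters, but not on $\ell$ or on the trajectory. We write $\asymp$ for two-sided bounds with such constants. *Exponentially small* means at most $e^{-\ell/C}$. We fix a smooth nonincreasing function $\chi_0$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$.

### 2.4 Reference Error System

Define

$$
u=(c-c_{\rm eq})e^{-\mu y},\qquad z=l-\ell,\qquad X=|z|+|\dot z|,\qquad \varpi=\exp(-\ell^{1/3}).
$$

Then $u_t=u_{xx}-2u_x$.

Suppose that a solution $U$ of this equation satisfies $|U|\le K$ for $x_0\le x\le\min\{x_0+2(t-t_*),x_1\}$, and that $|U(x_0,t)|\le K_0$. For every $\lambda>0$, the maximum principle gives, in that region,

$$
|U|\le K_0+K\left(e^{\lambda[x-x_0-(2-\lambda)(t-t_*)]}+e^{2(x-x_1)}\right).\tag{4}
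$$

Next, let $\psi(x,t)$ vanish at $x=x_0<l$, and put $\mathcal M[\psi]=\int_{x_0}^lc\psi\,dx+l_cc_c\psi(l,t)$. Integration by parts in (3) yields

$$
\begin{aligned}
\frac{d}{dt}\mathcal M[\psi]={}&\int_{x_0}^lc\,(\psi_t+\psi_{xx}+a\psi_x-g\psi)\,dx+\psi_x(x_0,t)c(x_0,t)\\
&+\Big[c_c\big(l_c\psi_t+l_c\psi_x\dot l-\psi_x-gl_c\psi\big)-\rho\psi\dot l\Big]_{x=l}.
\end{aligned}\tag{5}
$$

Finally, let $m(x,t)=\int_x^lc\,d\xi+l_cc_c$ be the free tubulin beyond $x$, with $m=0$ if $x>l$.

## 3. Feedforward Design

In this section the spatial origin is placed at a distance $L\in[\ell/2,\ell]$ from the target, so $y=L-x$ and $z=l-L$. The design uses $L=\ell$, and the lower bound will use $L<\ell$.

Consider a solution with $l>0$ on $(0,T]$. Functions of $t$ are also regarded as functions of the remaining time $\tau=T-t$. We write

$$
\hat f(s)=\int e^{s\tau}f\,d\tau,\qquad k=\sqrt{1+s},\qquad \langle s\rangle=1+|s|,
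$$

where the integral is over the domain of $f$.

### 3.1 Transformation

The function $\varphi_s(x)=2e^{\alpha y-L}\sinh(kx)/k$ is entire in $s$ and satisfies $\varphi_s''+a\varphi_s'-g\varphi_s=s\varphi_s$. Define

$$
\begin{aligned}
B_s(l,w)&=\Big(1+\frac wr\Big)\big[l_cw\varphi_s'(l)-\varphi_s'(l)-l_c(g+s)\varphi_s(l)\big]-\rho w\varphi_s(l),\\
n_s&=B_s(l,\dot l)-B_s(L,0)-z\,\partial_lB_s(L,0)-\dot z\,\partial_wB_s(L,0),\\
Y_s(t)&=\mathcal M[\varphi_s]-\mathcal M_{\rm eq}[\varphi_s]-z\,\partial_wB_s(L,0),
\end{aligned}
$$

where $\mathcal M_{\rm eq}$ is evaluated at the steady state. Put $h_0=2u(0,\cdot)$ on $[0,T]$. Then (5) gives the exact equation

$$
\dot Y_s=sY_s+h_0-\Delta(s)z+n_s,\tag{6}
$$

where

$$
\begin{aligned}
\Delta(s)&=-(\partial_l+s\partial_w)B_s(L,0)=\frac{e^{(k-1)L}E(k)-e^{-(k+1)L}E(-k)}{k},\\
E(k)&=(k-\alpha)(k-\alpha+gl_c)+\frac sr(k-\alpha)\big(1+l_c(k+\alpha)\big)+\rho s.
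\end{aligned}
$$

### 3.2 Characteristic Function and Contours

Fix a small $b>0$. For $800b\le\gamma\le1000b$, define the upward-oriented contours

$$
\Gamma_1^\gamma=\{-p\pm i(p-\gamma):p\ge\gamma\},\qquad
\Gamma_2^\gamma=\{-p\pm\tfrac i4(p-\gamma):p\ge\gamma\}.
$$

Put $\Gamma_j=\Gamma_j^{900b}$. Let $\Omega$ be the closed region to the right of $\Gamma_2^{1000b}$.

**Lemma 1.** On $\Omega$, $\ |\Delta(s)|\asymp\langle s\rangle^{3/2}e^{(\operatorname{Re}k-1)L}$.

*Proof.* For real $s\ge0$ we have $E(k)>0$. For small $b$, this remains true for $s\ge-1000b$.

Let $\operatorname{Im}s>0$, and put $n=1+l_c(k+\alpha)$. Then

$$
\frac{E(k)}{s(k-\alpha)n}=\frac1r+\frac{k-\alpha+gl_c}{sn}+\frac{\rho}{(k-\alpha)n}.
$$

The argument of $k+\xi$ decreases with real $\xi$. Assumption 1 gives $-1<gl_c-\alpha<\alpha+1/l_c$. Hence

$$
0<\arg n<\arg(k-\alpha+gl_c)<\arg(k-1)<\arg s<\pi .
$$

Also $0<\arg(k-\alpha)+\arg n<\arg(s+g)<\pi$. The last two fractions therefore have negative imaginary parts, and $E(k)\ne0$. The lower half-plane follows by conjugation.

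Since $E(k)\sim l_cs^2/r$ at infinity, we have $|E(k)|\asymp\langle s\rangle^2$ on $\Omega$. There $\operatorname{Re}k\asymp\langle s\rangle^{1/2}$, so the term containing $E(-k)$ is negligible. ∎

It follows that, for $s\in\Omega$, $x\ge0$ and $0\le j\le3$,

$$
|\varphi_s^{(j)}(x)/\Delta|\le C\langle s\rangle^{j/2-2}e^{-\mu y}e^{(1-\operatorname{Re}k)y}.\tag{7}
$$

Using this directly, and then with Taylor's formula, we get

$$
|n_s/\Delta|\le C\big[(1+\dot l^2)e^{\mu z}e^{-(1-\operatorname{Re}k)z}+1+X\big],\tag{8}
$$

$$
|n_s/\Delta|\le CX^2e^{X\operatorname{Re}k}\qquad\text{if }X\le1.\tag{9}
$$

We introduce a multiplier and a rate function:

$$
M(s)=(1-s)^{-4}e^{-L(\sqrt{1-s}-1)},\qquad I(\tau)=\frac{(L-2\tau)^2}{4\tau},\quad 0<\tau\le L/2.
$$

The function $I$ is convex and decreasing, and

$$
I(\tau)=L(\sqrt{1+p}-1)-p\tau\qquad\text{for } p=-I'(\tau)=\Big(\frac L{2\tau}\Big)^2-1.\tag{10}
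$$

Since $\sqrt{1+s}$ and $\sqrt{1-s}$ have equal real parts on the imaginary axis,

$$
|\Delta M|\asymp\langle s\rangle^{-5/2}\qquad\text{for }-1/L\le\operatorname{Re}s\le0.\tag{11}
$$

**Lemma 2.** Write $p=-\operatorname{Re}s$ and $\sqrt{1-s}=w_1+iw_2$. Then

$$
w_1-1\le(\tfrac12-16b)p\quad\text{on }\Gamma_1^\gamma\cup\Gamma_2^\gamma,\tag{12}
$$

$$
1-\operatorname{Re}k\le(\tfrac12+1000b)p\quad\text{on }\Gamma_1^\gamma,\tag{13}
$$

$$
L(w_1-1)-p\tau\le\tfrac87I(\tau)-\tfrac{\tau}{16}(w_1-1)^2\quad\text{on }\Gamma_2^\gamma.\tag{14}
$$

*Proof.* We have $p=w_1^2-w_2^2-1\le2w_1(w_1-1)$ and $2w_1|w_2|\le p-\gamma$. Thus $w_1-1-|w_2|\ge\gamma/(2w_1)$, and

$$
\frac p2-(w_1-1)=\frac{(w_1-1)^2-w_2^2}{2}\ge\frac{p\gamma}{4w_1(w_1+1)} .
$$

This proves (12) when $w_1\le3$. When $w_1\ge3$, use $w_1^2\le1+\sqrt2\,p$.

On $\Gamma_2^\gamma$ we have $|w_2|\le(w_1-1)/4$. The left side of (14) is therefore at most $(L-2\tau)(w_1-1)-\frac{15}{16}\tau(w_1-1)^2$. Completing the square gives (14).

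For (13), put $k_1=\operatorname{Re}k$, so that $k_1^2=1-p+(p-\gamma)^2/(4k_1^2)$. If $k_1<\frac12$, the right side is at least $\frac34-\gamma$, which is impossible. If $\frac12\le k_1\le1$, then $k_1^2\ge(1-p/2)^2-p\gamma/2$, which gives $1-p/2-k_1\le p\gamma$. The case $k_1>1$ is immediate. ∎

### 3.3 Control Law

Put $\tau_j=(\frac12-jb)L$. Define a cutoff $\vartheta$ by

$$
\vartheta=1\ \text{ for }\tau\ge\tau_{12},\qquad \vartheta=\chi_0\big(Xe^{2I(\tau)/3}\big)\ \text{ for }0<\tau<\tau_{12}.
$$

Let $h$ be a function of $\tau\in(0,\infty)$ with $|h|\le\ell^4$ and $h=h_0$ for $\tau\le T-1$. We separate the early and the late sources:

$$
N_1=e^{sT}Y_s(0)+\int_{\tau_1}^Te^{s\tau}n_s\,d\tau+\hat h_0-\hat h,\qquad
N_2=\int_0^{\tau_1}e^{s\tau}\vartheta\, n_s\,d\tau .
$$

Put $F=(\hat h+N_1+N_2)/\Delta$. Integration of (6) gives

$$
\hat z-F=\frac1\Delta\left(\int_0^{\tau_1}e^{s\tau}(1-\vartheta)n_s\,d\tau-Y_s(T)\right).\tag{15}
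$$

Define

$$
S(s)=\sum_{j=1}^2\frac1{2\pi i}\int_{\Gamma_j}\frac{N_j}{\Delta M}(\sigma)\frac{d\sigma}{\sigma-s},\qquad
A=S+\sum_{j=1}^2\mathbf 1_j\frac{N_j}{\Delta M},\tag{16}
$$

where $\mathbf 1_j$ is the indicator of the region to the right of $\Gamma_j$. Convergence is proved in Lemma 9. The jumps across the contours cancel, so $A$ is analytic in $\operatorname{Re}s<0$.

For the design, take $L=\ell$, $T=(1+1000b)\ell$ and $\sigma_0=\min\{1,l_0/(4r)\}$. On $[0,T]$, prescribe the soma concentration

$$
c(0,t)=\chi_0(t/\sigma_0)\,c(0,0)+\big(1-\chi_0(t/\sigma_0)\big)\Big(c_{\rm eq}(0)+\tfrac12e^{\mu\ell}h(\tau)\Big),\tag{17}
$$

where $h$ solves

$$
\hat h=\Delta MS\qquad\text{on }\operatorname{Re}s=-1/L .\tag{18}
$$

This is a fixed-point equation, because $S$ depends on the trajectory generated by $h$. The input $q_s$ is the resulting flux $-c_x(0,\cdot)$, issued $D_e$ in advance. The flux is held at its steady value after $T$.

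## 4. Minimal Time Analysis

We state the main result in the original units.

**Theorem 1.** Let Assumption 1 hold. Fix $l_0>0$, $d>0$ and $D_e\ge0$, and put $v=\sqrt{a^2+4Dg}$. For trajectories of (1) that start at rest with length $l_0$ and satisfy (2),

$$
\lim_{l_s\to\infty}\frac{T_{\rm set}-D_e}{l_s}=\frac1v,\qquad
\lim_{l_s\to\infty}\frac{T_{\rm rest}-D_e}{l_s}=\frac2v .
$$

Moreover, for each $\varepsilon>0$ there is $b>0$ such that, for all large $l_s$, equations (17)–(18) have a solution whose trajectory is admissible. This trajectory settles by $D_e+(1+\varepsilon)l_s/v$ and is at rest by $D_e+(2+\varepsilon)l_s/v$.

In scaled units, we must show that the two times are asymptotic to $\ell/2$ and $\ell$. We first show that the tip needs time $\ell/2$ to arrive. We then show that it must be almost motionless for a further time $\ell/2$ before exact rest.

### 4.1 Estimates for the moving boundary

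**Lemma 3.** (a) Prescribe a positive Lipschitz function $c(0,t)$, compatible with the initial steady state. Then (3) has a unique maximal solution. It is positive, and it continues as long as $c$ and $1/l$ remain bounded. Under uniform bounds on these quantities and on the Lipschitz constant, $(l,\dot l)$ depends continuously on $c(0,\cdot)$ in the uniform norm.

(b) Suppose that, during $[t-1,t]$, $|z|\le d$ and $0\le c\le\ell^4$ within distance $1$ of the tip. Then $|z^{(j)}(t)|\le\ell^{C_j}$ for every $j$.

*Proof.* We use the global and local $W^{2,1}_4$ and Schauder estimates for the linear Dirichlet problem (Ladyzhenskaya et al., 1968, Ch. IV, §§5, 9, 10). In one space dimension, the $W^{2,1}_4$ norm controls a Hölder norm of the spatial derivative.

(a) Given a Lipschitz $c_c$, compute $l$, solve the PDE in the coordinate $x/l(t)$, and update $c_c$ by integrating the right side of the cone equation. The difference of two PDE solutions is bounded in $W^{2,1}_4$ by the Lipschitz norm of the difference of the data. Its spatial derivative vanishes initially, so it gains a positive power of the time step. The map is therefore a contraction on a short interval.

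If $c$ and $1/l$ are bounded, then $\|c\|_{W_4^{2,1}}$ is bounded by a multiple of $1+\|c_x\|_\infty$, and interpolation absorbs the last term. This gives continuation. Compactness and uniqueness give continuous dependence.

At a first zero of $c_c$, the maximum principle gives $c_x(l,t)\le0$. Then $l_c\dot c_c\ge\rho r>0$, which is impossible. Hence $c>0$.

(b) Put $K=\ell^4$, and write $U=c/K$ in the variables $\xi=K(x-l(t))$ and $t'=K^2t$. The drift in the equation for $U$ is an affine function of $U(0,t')$. The derivative $\partial_{t'}U(0,t')$ is the sum of a multiple of $U_\xi(0,t')$ and a polynomial in $U(0,t')$. All coefficients are bounded uniformly in $K$.

The local $W^{2,1}_4$ estimate, with interpolation on nested cylinders, bounds $U_\xi$ in a Hölder norm. The boundary equation then makes $U(0,\cdot)$ one time derivative smoother than $U_\xi(0,\cdot)$. Repeated Schauder estimates bound all derivatives of $U$. Scaling back proves the claim. ∎

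**Lemma 4.** Let $\mu\le\nu<1/l_c$, and let $f$ be a positive multiple of $e^{-\nu x+(\nu^2+a\nu-g)t}$. Let $C_0$ be sufficiently large, depending on $\nu$ but not on the multiple. If $c<C_0+f$ holds initially for $x\ge x_0$, and holds at $x=x_0$ at later times, then it persists for $x\ge x_0$.

*Proof.* The barrier is a strict supersolution, so a first contact can occur only at the tip. There $\dot l\ge r(C_0-1)>0$, $c_x\ge-\nu c_c$ and $\dot c_c\ge-\nu\dot lc_c$. The cone equation gives $(1-l_c\nu)\dot l\le a+\nu$, which fails for large $C_0$. ∎

The next lemma says that the tip stays ahead of freely spreading tubulin. The Dirichlet Green function on $x>x_0$ is

$$
G(x,\xi,\sigma)=\frac{e^{-\mu(\xi-x)}}{\sqrt{4\pi\sigma}}\,e^{-(\xi-x-2\sigma)^2/(4\sigma)}\Big(1-e^{-(x-x_0)(\xi-x_0)/\sigma}\Big).
$$

**Lemma 5.** Suppose that $c\ge0$ and $x_0<l\le\ell+d$ on $[t_0,t_f]$, with $t_f-t_0\le3\ell$ and $l(t_f)\le x_f$. Put $\Psi(x,t)=\int_{x_f+1}^{x_f+2}G(x,\xi,t_f-t)\,d\xi$. Then, for $x>x_0$,

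$$
\Psi(x,t_0)\,m(x,t_0)+\int_{t_0}^{t_f}\Psi_x(x_0,t)\,c(x_0,t)\,dt\le C\ell^2 .
$$

*Proof.* Let $\psi$ be the bounded solution of $\psi_t+\psi_{xx}+a\psi_x-g\psi=0$ with $\psi(x_0,t)=0$ and $\psi(x,t_f)=1-\chi_0(x-x_f)$. The maximum principle gives $\psi\ge\Psi$ and $\psi_x\ge0$. It also bounds $\psi$, $\psi_t$ and $\psi_{tt}$. The equation and interpolation then bound $\psi_x$ and $\psi_{xt}$.

The tip term in (5) has the form

$$
\frac{l_c}{r}\psi_x\dot l^2+F_0(l,t)+F_1(l,t)\dot l,
$$

with $F_0$, $F_1$ and $\partial_tF_1$ bounded. The first summand is nonnegative. Since

$$
F_1\dot l=\frac d{dt}\int_{x_0}^lF_1\,dx-\int_{x_0}^l\partial_tF_1\,dx,
$$

the other two have time integral $O(\ell^2)$. Now integrate (5), using $\mathcal M[\psi](t_f)=0$. ∎

**Lemma 6.** Consider an admissible trajectory.

(a) $c\le\ell^3e^{\mu y}$ for $x\ge2$.

(b) For each $\varepsilon>0$ there is $\kappa>0$, independent of $\ell$ and of the trajectory, with the following property. If $|z|\le d$ for $t\ge t_2$, and $\varepsilon\ell\le l(t_f)\le(1-\varepsilon)\ell$, then

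$$
t_2-t_f\ge\tfrac12\big(\ell-l(t_f)\big)+\kappa\ell .
$$

*Proof.* (a) First we note that

$$
c(x,t)\le C\sup_{t-1\le t'\le t}m(x-1,t').\tag{19}
$$

To see this, take $K$ larger than the supremum divided by $l_c$. Then $(c-K)^+$, extended by zero beyond the tip, is a subsolution on $[x-1,x+1]\times[t-1,t]$. The local $L^1$ to $L^\infty$ estimate for subsolutions gives (19).

Apply Lemma 5 with $x_0=0$, $x_f=\ell+d$ and $t_f=t+1+(x_f-x)/2$. For $t'\in[t-1,t]$ we have $\Psi(x-1,t')\ge C^{-1}\ell^{-1/2}e^{-\mu y}$. Together with (19), this proves (a).

(b) Suppose that the inequality fails. Put

$$
\sigma=\kappa\ell,\qquad x_f=l(t_f),\qquad t_b=t_f-\sigma,\qquad x_b=x_f-10\sigma,
$$

with $\kappa<\varepsilon/20$. The solution is at rest for negative times, so $t_b<0$ is allowed.

Lemma 5 and (19) give $c(x,t_b)\le e^{C\sigma}$ for $x\ge x_b$, with $C$ independent of $\kappa$. Also $l(t_b)\le x_f+r\sigma$, so $y\ge\varepsilon\ell-r\sigma$ at that time. For small $\kappa$, Lemma 4 therefore applies with $\nu=\mu+\kappa$. It gives

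$$
c<C_0+\ell^3\exp\big(\mu y-\kappa(x-x_b)+(2\kappa+\kappa^2)(t-t_b)\big),\qquad x\ge x_b,\ t\ge t_b .
$$

For $t\in[t_2,t_2+\sigma]$ and $y\le\kappa^2\ell$, we have $x-x_b-2(t-t_b)\ge3\sigma$ and $t-t_b\le\ell$. The exponent is then at most $-\kappa^2\ell$, so $c\le C_0+1$.

This amount of tubulin cannot sustain the tip. Take $\psi=\chi_0(y/(\kappa^2\ell))$. After rescaling, dominated convergence shows that $\int(\psi''+a\psi'-g\psi/2)^+dx\to0$. Thus (5) gives

$$
\frac d{dt}(\mathcal M+\rho z)\le o(1)-\frac g2\mathcal M\qquad\text{on }[t_2,t_2+\sigma].
$$

Since $\mathcal M\ge l_c(1+\dot z/r)$, the function $Z=\mathcal M+(\rho+gl_c/(4r))z$ satisfies

$$
\dot Z\le-\frac g4\mathcal M-\frac{gl_c}8,\qquad |Z-\mathcal M|\le C,\qquad Z(t_2)\le C\ell .
$$

These inequalities force $\mathcal M<0$ within time $O(\log\ell)$, a contradiction. ∎

Lemma 6(b) shows that the settling time is at least $(1-\varepsilon)\ell/2$ for each $\varepsilon>0$.

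To prove convergence of the tip, we use the total tubulin beyond $x$, namely $W=m+\rho(l-x)$. From (3),

$$
W_t=\mathcal LW-a\rho+g\rho(l-x),\qquad W_x=-(c+\rho),\qquad W(l,t)=l_cc_c .\tag{20}
$$

Its steady value is

$$
W^*=\rho y+\frac{K_-}{\mu}e^{\mu y}-\frac{K_+}{1+\alpha}e^{-(1+\alpha)y}.
$$

Let $V$ solve $\mathcal LV=-2(c_{\rm eq}+\rho)$ with $V(\ell)=-2l_c/r$ and $V'(\ell)=3/r$. Variation of constants gives $|V|+|V'|\le C(1+|y|)c_{\rm eq}$.

**Lemma 7.** Let $\sqrt\ell\le y_0\le\ell$, $0<\zeta_0\le(\log\ell)^2$ and $\varsigma=\pm1$. Put $\lambda=\ell^{-1/10}/y_0$, $\zeta=\varsigma\zeta_0e^{-\lambda(t-t_0)}$ and

$$
\Phi=\varsigma\big(W-W^*(x-\zeta)\big)-\lambda|\zeta|V(x-\zeta).
$$

Suppose that $\varsigma(z-\zeta)<0$, and that $\Phi<0$ on $[\ell-y_0,l]$, at time $t_0$. Both inequalities persist as long as $\ell-y_0<l\le\ell+d$ and $\varsigma(c/c_{\rm eq}-1)\le|\zeta|/\ell$ at $y=y_0$.

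*Proof.* Consider the first time at which one of them fails, and put $Z=z-\zeta$. Note that $\lambda(1+|\zeta|)y_0\to0$.

In the interior, (20) gives

$$
(\partial_t-\mathcal L)\Phi=g\rho\,\varsigma Z-(1+o(1))\lambda|\zeta|\big(c_{\rm eq}(x-\zeta)+\rho\big)<0 .
$$

So $\Phi$ cannot reach zero there.

At $y=y_0$,

$$
\Phi_x=\varsigma\big(c_{\rm eq}(x-\zeta)-c\big)-\lambda|\zeta|V'(x-\zeta).
$$

After division by $\max\{c_{\rm eq}(x),c_{\rm eq}(x-\zeta)\}$, this is at least $C^{-1}\min\{|\zeta|,1\}-C|\zeta|\ell^{-1/10}>0$. So $\Phi$ has no maximum at this end.

At the tip,

$$
\Phi+l_c\Phi_x=-\left|\int_\ell^{\ell+Z}(c_{\rm eq}+l_cc_{\rm eq}'+\rho)\,dx\right|-\lambda|\zeta|(V+l_cV')(\ell+Z).
$$

For small $|Z|$ this is negative, because $(V+l_cV')(\ell)>0$. For other $Z$ it is also negative, because the integral has size at least $c_{\rm eq}(\ell+Z)/C$ and dominates the last term. A zero maximum at the tip would make it nonnegative.

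The remaining possibility is $Z=0$. Then $\Phi(l,t)\le0$ gives $\varsigma\dot l\le-2\lambda|\zeta|$. Hence $\varsigma\dot Z<0$, so $\varsigma Z$ cannot reach zero from below. ∎

**Lemma 8.** Fix $\delta,\sigma_0>0$ and $0<\varepsilon<\frac14$, and let $0\le x_0\le3\ell/4$. On a time interval starting at $t_0$, suppose that

$$
x_0<l\le\ell+d,\qquad 0\le c\le\ell^3e^{\mu y}\ \text{ for }x\ge x_0,\qquad |u(x_0,t)|\le e^{-\delta\ell}.
$$

Then, on that interval,

$$
l(t)\ge\min\{x_0+1+2(t-t_0),\ \ell-C\log\ell\}\qquad\text{for }t\ge t_0+\sigma_0,\tag{21}
$$

$$
X(t)\le\varpi\qquad\text{for }t\ge t_0+\tfrac12(\ell-x_0)+\varepsilon\ell .\tag{22}
$$

*Proof.* By increasing $t_0$, it suffices to prove (21) for $t-t_0\le\ell$, and (22) at the first indicated time.

As a function of $\sigma$, $e^{\mu(\xi-x_0)}G_x(x_0,\xi,\sigma)$ is the first-passage density at level $\xi-x_0$ of $2\sigma+\sqrt2\,\mathsf B_\sigma$, where $\mathsf B$ is Brownian motion. If $l(t)\le x_0+1+2(t-t_0)$, Lemma 5 with $x_f=l(t)$ therefore gives

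$$
e^{\mu(\ell-l(t))}\,\mathbb P\big(\sqrt2\,\mathsf B_{\sigma_0}\ge3\big)\le C\ell^2 .
$$

This proves (21).

Put $t_3=t_0+(\ell-x_0)/2+\varepsilon\ell/2$. By (21), we can apply (4) with $t_*=t_0+\sigma_0$ and $\lambda=\varepsilon$. We obtain

$$
|u|\le e^{-\ell/C}+\ell^Ce^{-2y}\qquad\text{for }t\ge t_3,\quad C\log\ell\le y\le\ell-x_0 .\tag{23}
$$

Now use Lemma 7 on $[t_3,t_3+\varepsilon\ell/2]$ with $y_0=\sqrt\ell$, $\zeta_0=(\log\ell)^2$ and both signs. Its boundary condition follows from (23), since $|\zeta|\ge\exp(-\ell^{2/5})$. The initial inequality for $z$ follows from (21) and $z\le d$.

For $\varsigma=1$, the initial inequality for $\Phi$ follows from $m\le C\ell^3e^{\mu y}$. For $\varsigma=-1$, it suffices that

$$
m\ge\frac{2K_-}{\mu}e^{\mu(y-\zeta_0)}-\frac{K_+}{2(1+\alpha)}e^{(1+\alpha)(\zeta_0-y)} .
$$

The right side is negative for $y\le\zeta_0/2$. For $y\ge\zeta_0/2$, (23) gives $m\ge e^{\mu y}/C$, which is enough.

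Consequently $|z|\le\exp(-\ell^{2/5}/C)$ during the last unit of time. Interpolation with the bound on $\ddot z$ from Lemma 3(b) proves (22). ∎

### 4.2 Decay of the tip error before the final time

We return to the notation of Section 3, under three hypotheses.

- **(H1)** $(1+1000b)L\le T\le2\ell$. On $(0,T]$, $0<l\le L+d$ and $0\le c\le\ell^3e^{\mu y}$.
- **(H2)** $\tau\ge\tau_2+(\frac12+1000b)(L-l)$ whenever $\tau_1\le\tau\le T$.
- **(H3)** $X\le\varpi$ for $0\le\tau\le\tau_1$.

**Lemma 9.** Under (H1)–(H3), there is $\beta=\beta(b)>0$ such that $|S|\le e^{-\beta\ell}$ off the contours. Moreover,

$$
|N_1/\Delta|\le\ell^Ce^{d\operatorname{Re}k}e^{-p\tau_2}\qquad\text{on }\Gamma_1^\gamma,\quad p=-\operatorname{Re}s .\tag{24}
$$

*Proof.* Since $\dot l\ge-r$, we have $\int|\dot l|\,dt\le C\ell$. Also $|\dot l|e^{\mu z}\le C\ell^3$ by (H1). Hence $\int(1+\dot l^2)e^{\mu z}dt\le\ell^C$.

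Estimates (8) and (13), with (H2), now give (24) for the integral in $N_1$. For the other terms, use (7), Lemma 1, (13) and $T-1\ge\tau_2+(\frac12+1000b)L$.

By (12) and (24),

$$
|N_1/(\Delta M)|\le\ell^C\langle s\rangle^4e^{d\operatorname{Re}k-14bLp}.
$$

Its integral over $\Gamma_1^\gamma$ is exponentially small.

For the part of $N_2$ with $\tau\ge\tau_{12}$, (9) and (12) give a similar bound on $\Gamma_2^\gamma$, with the factor $e^{-4bLp}$.

For $\tau<\tau_{12}$ and $\vartheta>0$, we have $X\le e^{-2I/3}\le\min\{1,\tau\}$. Since $|k|\le Cw_1$, this gives $X\operatorname{Re}k\le C+\tau(w_1-1)^2/32$. By (9) and (14), the contour integral at time $\tau$ is at most $C(1+\tau^{-5})e^{-4I(\tau)/21}$. Its integral over $(0,\tau_{12})$ is exponentially small.

These bounds are uniform in $\gamma$. Given $s$, move each contour away from $s$, to $\gamma=800b$ or $\gamma=1000b$. The Cauchy kernel is then bounded, and the estimate for $S$ follows. ∎

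The next lemma is used for both the upper and the lower bound. Put $\Pi=\{\operatorname{Re}s\le-1/L\}$.

**Lemma 10.** Assume (H1)–(H3). Suppose that $F=M(A+Q)$ on $\partial\Pi$, where $Q$ is analytic on $\Pi$ and $|Q|\le\ell^C\langle s\rangle^3$. Then $\vartheta\equiv1$, and

$$
X\le e^{-4I(\tau)/5}\qquad\text{for }0<\tau\le\tau_{11}.\tag{25}
$$

*Proof.* For $\tau\le\tau_1$, define

$$
J=\big(I-I(\tau_3)\big)^+,\qquad R=\max\Big\{\varpi,\ \sup_{\tau\le\tau_1,\ \vartheta>0}Xe^{2J/3}\Big\},\qquad \Lambda=Re^{-2J/3}.
$$

The definition of $\vartheta$ gives $R\le e^{I(\tau_{12})}$. Where $\vartheta>0$, we have $X\le\min\{\varpi,\Lambda\}$, and so

$$
X^2e^J\le R^{3/2}.\tag{26}
$$

We first prove the following claim.

*If $\tau\le\tau_3$, $\Lambda(\tau)\le\varpi$ and $\vartheta=1$ on $[\tau,\tau_1]$, then $X(\tau)\le\Lambda(\tau)^{7/5}$.*

**Step 1: scales.** Put $\eta=\Lambda(\tau)^{1/50}$, $p=-I'(\tau)$ and $\lambda=\min\{1,\tau\}$.

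If $\tau\le L/4$, then $I(\tau)\ge L^2/(16\tau)$. For small $b$ this gives

$$
e^{-I(\tau)}\le\Lambda(\tau)\le\Lambda(\tau+\lambda)\le e^{-I(\tau)/4}.
$$

If $\tau\ge L/4$, then $\Lambda(\tau+\lambda)\le C\Lambda(\tau)\le C\varpi$.

In both cases, $1/\eta$ exceeds every fixed power of $\ell$, $1/\lambda$, $1+p$ and $e^{\varpi L/\tau}$. Also $X(\tau')\le\eta^{1/2}$ whenever $\tau'\le\tau+\lambda$ and $\vartheta(\tau')>0$.

**Step 2: mollification.** Choose $\chi$ supported in $[0,1]$ and of Gevrey order less than $3/2$, with integral $1$ and vanishing moments of orders $1,\dots,99$. A Gevrey bump times a suitable polynomial has these properties. Its transform $\tilde\chi(s)=\int e^{-s\theta}\chi(\theta)\,d\theta$ satisfies

$$
|\tilde\chi(s)|\le C\exp\big((-\operatorname{Re}s)^+-|s|^{2/3}\big).
$$

Put $z^\eta(\tau)=\int\chi(\theta)z(\tau+\eta\theta)\,d\theta$. By Lemma 3(b), $z^\eta$ and $\dot z^\eta$ differ from $z$ and $\dot z$ at $\tau$ by at most $\ell^C\eta^{100}=\ell^C\Lambda^2$. Moreover,

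$$
z^\eta(\tau)=\frac1{2\pi i}\int_{\partial\Pi}e^{-s\tau}\tilde\chi(\eta s)F(s)\,ds,\tag{27}
$$

and $\dot z^\eta$ is given by the same integral with an extra factor $s$.

Indeed, (27) holds with $\hat z$ in place of $F$. By (15) and the assumption on $\vartheta$, the function $e^{-s\tau}(\hat z-F)$ is analytic in $\operatorname{Re}s\ge-1/L$, with growth of order at most $1/2$. Its contribution vanishes on closing the contour to the right.

**Step 3: contour estimates.** Move the line in (27) to $\operatorname{Re}s=-p$, and write

$$
F=M(Q+S)+\mathbf 1_1N_1/\Delta+\mathbf 1_2N_2/\Delta .
$$

The following bounds allow for the extra factor $s$.

By (10), the first term contributes at most $\ell^C\eta^{-1}e^{-I(\tau_3)}e^{-J(\tau)}$.

For the second term, deform the part of the line lying to the right of $\Gamma_1$ onto $\Gamma_1\cap\{\operatorname{Re}s\le-p\}$. Convexity gives $p(\tau_3-\tau)\ge J(\tau)$, and $\tau_2-\tau_3=bL$. By (24), the contribution is $e^{-J(\tau)}$ times an exponentially small factor.

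For the third term, consider one source time $\tau'$. We show that its contribution is at most

$$
C\eta^{-2}X(\tau')^2e^{-p(\tau'-\tau)}.\tag{28}
$$

If $\tau'\le\tau+\lambda$, use (9) on the vertical line. Since $X(\tau')\le\eta^{1/2}$, the decay of $\tilde\chi(\eta s)$ absorbs $e^{X\operatorname{Re}k}$.

If $\tau'>\tau+\lambda$, deform onto $\Gamma_2\cap\{\operatorname{Re}s\le-p\}$. With $p'=-\operatorname{Re}s$, we have there

$$
|e^{s(\tau'-\tau)}\tilde\chi(\eta s)|\le Ce^{-p(\tau'-\tau)}e^{-(p'-p)\lambda/2},
$$

$$
X\operatorname{Re}k\le C\varpi L/\tau+C\varpi^2/\lambda+(p'-p)\lambda/4 .
$$

Step 1 now gives (28).

By convexity, $e^{-p(\tau'-\tau)}\le e^{J(\tau')-J(\tau)}$. Integrate (28) in $\tau'$, use (26), and add the other contributions. Since $R\ge\varpi$, we obtain

$$
X(\tau)\le\eta^{-4}\Lambda^{3/2}+\ell^C\Lambda^2\le\Lambda^{7/5}.
$$

This proves the claim.

**Step 4: conclusion.** Suppose that $R>\varpi$. For $\tau<\tau_{12}$ with $\vartheta>0$, and for $\tau\ge\tau_3$, we have $Xe^{2J/3}\le\varpi$. The supremum defining $R$ is therefore attained in $[\tau_{12},\tau_3)$. At that point $0<X=\Lambda\le\varpi$, which contradicts the claim.

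Thus $R=\varpi$. For $\tau\le\tau_{11}$ we have $J\ge\frac{112}{121}I$. The claim therefore gives (25) as long as $\vartheta=1$ at all earlier times. Since $e^{-4I/5}<\frac12e^{-2I/3}$, continuity shows that $\vartheta$ never leaves the value $1$. ∎

### 4.3 Guaranteeing the constraints and reaching rest

Take $L=\ell$ and $T=(1+1000b)\ell$. Let $\mathcal K$ be the set of real Lipschitz functions $h$ on $[0,\infty)$ with

$$
h(0)=0,\qquad |h|\le e^{-\beta\ell/2},\qquad |h'|\le e^{-\beta\ell/2}.
$$

This set is convex, and compact for locally uniform convergence.

For $h\in\mathcal K$, solve (3) with the boundary data (17). On the interval of existence we have the following bounds.

1. Lemma 7, with $\varsigma=1$, $\zeta_0=d$ and $y_0=\ell$, gives $l<\ell+d$. Its initial conditions hold because $l_0$ is fixed.
2. Lemma 3(a) and Lemma 4, with $\nu=\mu$, give $0<c\le Ce^{\mu y}$.
3. We have $l\ge l_0/2$ for $t\le2\sigma_0$. Afterwards, (21) gives $l\ge\min\{1+2(t-\sigma_0),\ \ell-C\log\ell\}$.

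The solution therefore exists on $[0,T]$ and satisfies (2), (H1) and (H2). By (22),

$$
X\le\varpi\qquad\text{for }t\ge(\tfrac12+b)\ell,\tag{29}
$$

which gives (H3).

To the right of $\Gamma_1$, consider the function $\Delta MS$. For $\operatorname{Re}s<0$ it equals $\Delta MA-N_1-N_2$. Hence it extends analytically to the closed left half-plane, with growth of order at most $1/2$. By (11) and Lemma 9, it is bounded by $Ce^{-\beta\ell}\langle s\rangle^{-5/2}$ on the imaginary axis. The Phragmén–Lindelöf principle extends this bound to the half-plane.

This function is thus the transform of a $C^1$ function $\mathcal Th$ that vanishes for $\tau\le0$. By conjugation symmetry $\mathcal Th$ is real, and the bound shows that $\mathcal Th\in\mathcal K$. Lemma 3(a) and dominated convergence show that $\mathcal T$ is continuous. The Schauder–Tychonoff theorem gives a fixed point, which solves (18).

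At the fixed point, $F=MA$. Lemma 10, with $Q=0$, gives $\vartheta\equiv1$ and $z=\dot z=0$ at $t=T$. Hence

$$
Y_s(T)=\int_0^\ell\big(c(x,T)-c_{\rm eq}(x)\big)\varphi_s(x)\,dx .
$$

By (15), $Y_s(T)/\Delta=MA-\hat z$ on $\Pi$. The quotient is also analytic on $\Omega$, so it is entire. It tends to zero at infinity in $\Omega$, by (7). To the left of $\Gamma_2$ it equals $MS-\hat z$, which is bounded. By Liouville's theorem it vanishes identically.

Taking $k$ imaginary shows that the sine transform of $e^{\alpha y}(c(\cdot,T)-c_{\rm eq})$ is zero. Thus the axon is at rest at $T=(1+1000b)\ell$. Since $b$ can be arbitrarily small, this and (29) prove both upper bounds and the last assertion of Theorem 1.

### 4.4 Lower bound for the time of rest

Consider an admissible trajectory that is at rest by time $\ell$; otherwise there is nothing to prove. Fix $0<\varepsilon\le1/4000$. Let $\kappa$ be given by Lemma 6(b), and take a small $b\le\min\{\varepsilon,\kappa/1001\}$.

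Move the spatial origin to $\varepsilon\ell$, so that $L=(1-\varepsilon)\ell$. Move the time origin forward to the last time at which the tip is at that point. Let $T_0$ be the time of rest in this new clock.

Call a horizon $T\in[T_0,T_0+L/2]$ *good* if (H3) holds and $\vartheta\equiv1$. The horizon $T_0+L/2$ is good, because $X=0$ after $T_0$. We show that a good horizon can be moved back by a fixed fraction of $L$.

**Step 1: a good horizon satisfies (H1) and (H2).** The length has settled by the time $T-\tau_1$. Write $y=L-l$ for the distance of the tip from the target. Lemma 6(b) gives

$$
\tau\ge\tau_1+y/2+\kappa\ell\qquad\text{if }\varepsilon\ell\le y\le L .\tag{30}
$$

This proves (H2) in that range. At $t=0$ it gives $T\ge(1+1000b)L$, and Lemma 6(a) completes (H1).

If $y\le\varepsilon\ell$ and $\tau\ge\tau_1$, use Lemma 6(b) with $b/2$ in place of $\varepsilon$. It gives $\tau\ge\tau_1+y/2-bL/2$; for $y\le b\ell/2$ this inequality is immediate. Since $1000by\le bL/2$, (H2) follows.

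**Step 2: decay before the horizon.** Take $h=h_0$, extended by zero. Since $Y_s(T)=0$ and $\vartheta\equiv1$, (15) gives $F=\hat z$.

The function $Q=\hat z/M-A$ is analytic on $\Pi$, with growth of order at most $1/2$. To the right of $\Gamma_1$,

$$
\hat h=\Delta M(Q+S).\tag{31}
$$

By (11), $|Q|\le\ell^C\langle s\rangle^3$ on $\partial\Pi$. By Phragmén–Lindelöf, this holds throughout $\Pi$. Lemma 10 now gives (25).

**Step 3: the tip has settled earlier.** Let $U$ solve $U_t=U_{xx}-2U_x$ on $x>0$, with zero initial data and $U(0,t)=u(0,t)$. For $\operatorname{Re}s>-1$ we have $\hat U=\frac12\hat h\,e^{-(k-1)x}$.

Invert this transform on $\operatorname{Re}s=-b$ and use (31). We get

$$
|U(L/2,t)|\le\ell^Ce^{b\tau}\int_{\operatorname{Re}s=-b}\langle s\rangle^{1/2}\exp\Big(L\operatorname{Re}\big[\tfrac12(k-1)-(\sqrt{1-s}-1)\big]\Big)|ds| .
$$

At $s=-b$, the bracket is at most $-3b/4+b^2/8$.

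To treat $s=-b+i\omega$, put $f_\theta(\omega)=\operatorname{Re}\sqrt{\theta+i\omega}-\sqrt\theta$, so that $f_\theta(\omega)=\sqrt\theta f_1(\omega/\theta)$. We have $f_1\sim\omega^2/8$ at zero and $f_1\sim\sqrt{|\omega|/2}$ at infinity. Hence $f_{1-b}\le\frac32f_{1+b}$ for small $b$. The real part of the bracket is thus smaller than its value at $s=-b$ by at least $f_{1+b}(\omega)/4$. It follows that

$$
|U(L/2,t)|\le\ell^C\exp\big(b(\tau-3L/4)+b^2L/8\big).
$$

This is exponentially small for all $\tau\le(3-b)L/4$, including negative $\tau$.

Put $t_*=T-(1+b)L\ge0$. By (30), $l(t)\ge\min\{2(t-t_*),3L/4\}$ for $t\ge t_*$. Apply (4) to $u-U$, with $K_0=0$ and $\lambda=b$. It shows that $(u-U)(L/2,t)$ is exponentially small for $\tau\le3L/4$.

Thus $u(L/2,t)$ is exponentially small for $\tau\le(3-b)L/4$. Lemma 8, applied at this point with $b/8$ in place of $\varepsilon$, gives

$$
X\le\varpi\qquad\text{for }\tau\le\tau_1+bL/2 .\tag{32}
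$$

**Step 4: iteration.** The function $\theta\mapsto I(\theta L)/L$ is continuous, positive for $\theta<\frac12$, and independent of $L$. We can therefore choose $0<\delta\le b/2$, independent of $\ell$, such that

$$
\tfrac45I(\tau+\delta L)\ge\tfrac23I(\tau)+\log2\qquad\text{for }\varepsilon L\le\tau\le\tau_{12}.
$$

Let $T$ be good, with $T-\delta L\ge T_0+\varepsilon L$. For the horizon $T-\delta L$, (32) gives (H3). Estimate (25) and the choice of $\delta$ give $\vartheta=1$ for $\tau\ge\varepsilon L$. For smaller $\tau$ we have $X=0$. Hence $T-\delta L$ is good.

After at most $1/\delta$ steps, we reach a good horizon $T\le T_0+(\varepsilon+\delta)L$. Step 1 gives $T\ge L$. Therefore

$$
T_0\ge(1-2\varepsilon)L\ge(1-3\varepsilon)\ell .
$$

The time of rest in the clock of Section 2.3 is at least $T_0$, and $\varepsilon$ is arbitrary. Together with Lemma 6(b) and Section 4.3, this completes the proof of Theorem 1. ∎

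## 5. Conclusion

Under Assumption 1 and the constraints (2), a long axon adds a delay of its own to the input delay. To leading order, this delay is one transit time $l_s/\sqrt{a^2+4Dg}$ for settling and two transit times for exact rest. Large inputs cannot reduce either leading term. Both limits are approached by raising the soma concentration to its steady value and adding a correction that is exponentially small relative to that value.

The theorem is asymptotic and gives no explicit estimate for short axons. The lower-order terms, and the minimal time when the overshoot may be comparable to $l_s$, are left for further research.
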